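# A Short Proof of the Convergence Rates for Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Liu, Han and Zhang (2013): the rank-based CLIME and scaled CLIME estimators attain parametric rates for parameter estimation and graph recovery over the transelliptical family. One argument covers both estimators, and the only result it quotes is the bounded differences inequality. It needs no distribution theory of elliptical vectors and no splitting of coordinates into large and small ones. It also halves the error bound derived in the original proof for the scaled CLIME. Two details of the printed statements require correction: a symmetrization step is omitted, and a numerical factor is dropped. We show by counterexamples that both corrections are necessary.

**Keywords:** High dimensional statistics; Undirected graphical models; Transelliptical family; Kendall's tau; CLIME.

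## 1 Introduction

We study the estimation of a sparse graph from $n$ independent copies of a $d$-dimensional vector $X$, where $d$ may be much larger than $n$. The edges are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$, where $\Sigma$ is the generalized correlation matrix of a latent elliptical vector. Each latent coordinate is seen only through an unknown increasing transformation.

For directly observed data with moment conditions, Cai et al. (2011) introduce the CLIME estimator. They bound its error in terms of the entrywise error of the input covariance matrix. Related analyses appear in Cai et al. (2016), Loh and Tan (2018), Wu et al. (2021), and Lu and Feng (2025). For Gaussian copulas, Liu et al. (2012) and Xue and Zou (2012) take a rank correlation matrix as the input.

For elliptical copulas, Liu, Han and Zhang (2013), henceforth LHZ, establish the same rates for a rank-based CLIME (their Theorem 5.1) and a scaled variant (their Theorem 5.2). Their argument has three stages:

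(i) Kendall's tau is related to $\Sigma$ through the marginals of elliptical laws, characteristic functions, and the Gaussian arcsine formula (Kruskal, 1958). The identity is also in Fang et al. (2002) and Lindskog et al. (2003).

(ii) Concentration is imported from Liu et al. (2012), who use the U-statistic inequality of Hoeffding (1963).

(iii) The optimization error is controlled by Theorems 1 and 7 of Cai et al. (2011), together with a separate thresholding calculation for the scaled estimator.

In this paper, we replace this chain by two lemmas with proofs of a few lines each. The first observes that $\pi$ times the fraction of discordant pairs estimates an angle. The second turns an entrywise bound into an $\ell_1$ bound by summing the scalar inequality
$$|b-a|+|a|-|b|\le 2\min\{|a|,\,|b-a|\}. \tag{1.1}$$

Section 2 fixes the notation and the model, and Section 3 defines the estimators. Section 4 states the theorem and compares it with the printed statements of LHZ. Section 5 discusses what is simplified and what is borrowed. Appendix A contains the whole proof. Appendix B contains the two counterexamples, on which the proof does not depend.

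## 2 Background

Throughout, $n,d\ge2$ and $\epsilon:=\sqrt{(\log d)/n}$. We write $e_j$ for the $j$th coordinate vector. For a matrix $A$, we let $\|A\|_{\max}$ be the largest absolute entry, $\|A\|_1$ the largest absolute column sum, and $\|A\|_2$ the spectral norm. We have $\|Av\|_\infty\le\|A\|_{\max}\|v\|_1$. For symmetric $A$,
$$\|Av\|_\infty\le\|A\|_1\|v\|_\infty\qquad\text{and}\qquad\|A\|_2\le\|A\|_1, \tag{2.1}$$
where the second inequality is the first applied to an eigenvector.

**Definition 2.1** (Transelliptical distribution)**.** Let $\Sigma=AA^T$ be positive definite with unit diagonal, where $A\in\mathbb R^{d\times d}$. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and
$$(f_1(X_1),\dots,f_d(X_d))^T\stackrel{d}{=}\xi AU.$$
Here $U$ is uniform on the unit sphere of $\mathbb R^d$, and $\xi$ is independent of $U$ and almost surely positive.

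The graph $G$ joins $j\ne k$ when $\Theta_{jk}\ne0$. For $0\le q<1$, with the convention $0^0=0$, the sparsity class is
$$\mathcal S_d(q,s,M_d):=\Big\{\Theta:\ \|\Theta\|_1\le M_d,\ \ \max_j\sum_i|\Theta_{ij}|^q\le s\Big\}.$$

**Remark 2.2.** This is the class used in the proofs of LHZ. Their displayed definition asks instead that $\max_{\|v\|_q=1}\|\Theta v\|_q\le s$. That condition implies ours on taking $v=e_j$, because $s\ge\Theta_{jj}\ge1$ gives $s^q\le s$ for $q>0$. Both readings are therefore covered.

## 3 Parameter and Graph Estimation

### 3.1 Rank-based Correlation Matrix

Let $x_1,\dots,x_n$ be independent copies of $X$. We set $\widehat S_{jj}:=1$ and, for $j\ne k$,
$$\widehat S_{jk}:=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad \widehat\tau_{jk}:=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}\big((x_{ij}-x_{i'j})(x_{ik}-x_{i'k})\big).$$

### 3.2 Rank-based CLIME and Scaled CLIME

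Both estimators are computed column by column. For the CLIME, the $j$th column of $\widehat\Theta$ is any solution $b$ of
$$\min\ \|b\|_1\quad\text{subject to}\quad\|\widehat Sb-e_j\|_\infty\le\lambda. \tag{3.1}$$
For the scaled CLIME, it is $b=\beta^+-\beta^-$, where $(\beta^+,\beta^-)$ is any solution of
$$\min_{\beta^+,\beta^-\ge0}\ \mathbf 1^T(\beta^++\beta^-)\quad\text{subject to}\quad\|\widehat S(\beta^+-\beta^-)-e_j\|_\infty\le\lambda_0\mathbf 1^T(\beta^++\beta^-). \tag{3.2}$$

We use only one property of these linear programs. Put $\ell(a):=\lambda$ for (3.1) and $\ell(a):=\lambda_0\|a\|_1$ for (3.2). If some vector $a$ has $\|\widehat Sa-e_j\|_\infty\le\ell(a)$, then a solution exists, and every solution satisfies
$$\|b\|_1\le\|a\|_1\qquad\text{and}\qquad\|\widehat Sb-e_j\|_\infty\le\ell(a). \tag{3.3}$$
For (3.1) this is immediate. For (3.2), the positive and negative parts of $a$ are feasible, so $\|b\|_1\le\mathbf 1^T(\beta^++\beta^-)\le\|a\|_1$, which gives both claims.

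As in Cai et al. (2011), the symmetrized estimator $\widetilde\Theta$ takes $\widetilde\Theta_{jk}=\widetilde\Theta_{kj}$ to be whichever of $\widehat\Theta_{jk}$ and $\widehat\Theta_{kj}$ is smaller in absolute value. Ties are broken arbitrarily. The graph estimate $\widehat G$ joins $j\ne k$ when $|\widehat\Theta_{jk}|\ge\gamma$. One may equally threshold $\widetilde\Theta$.

## 4 Theoretical Properties

### 4.1 Rates of Convergence

We begin with the two lemmas. The first contains all of the probability in the argument.

**Lemma 4.1.** *Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ and $c>2$. With probability at least $1-d^{2-c^2/2}$, we have $\|\widehat S-\Sigma\|_{\max}\le c\pi\epsilon$.*

**Lemma 4.2.** *Let $0\le q<1$ and $r>0$. If $a,b\in\mathbb R^d$ satisfy $\|b\|_1\le\|a\|_1$ and $\|b-a\|_\infty\le r$, then*
$$\|b-a\|_1\le2r^{1-q}\sum_i|a_i|^q.$$

The constant 2 is attained at $a=re_1$, $b=re_2$. The main theorem treats the two estimators together.

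**Theorem 4.3.** *Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ with $\Theta=\Sigma^{-1}\in\mathcal S_d(q,s,M_d)$ and $0\le q<1$. Fix $c>2$ and set*
$$\lambda_0=c\pi\epsilon,\qquad\lambda=M_d\lambda_0,\qquad r=2M_d^2\lambda_0,\qquad\gamma=2r.$$
*With probability at least $1-d^{2-c^2/2}$, both estimators exist, and the following holds for either of them and every choice of solutions. For $\Omega\in\{\widehat\Theta,\widetilde\Theta\}$,*
$$\|\Omega-\Theta\|_{\max}\le r\qquad\text{and}\qquad\|\Omega-\Theta\|_1\le2sr^{1-q}. \tag{4.1}$$
*Moreover,*
$$\text{(Parameter estimation)}\qquad\|\widetilde\Theta-\Theta\|_2\le2sr^{1-q}=2(2c\pi)^{1-q}M_d^{2-2q}\,s\Big(\frac{\log d}{n}\Big)^{(1-q)/2}.$$
*If, in addition, every nonzero entry of $\Theta$ has absolute value at least $3\gamma/2$, then*
$$\text{(Graph recovery)}\qquad\widehat G=G.$$

The choice $c=\sqrt8$ gives Theorem 5.1 of LHZ, with probability at least $1-d^{-2}$ and explicit constants $C_0=\sqrt8\,\pi$ and $C_1=2(2C_0)^{1-q}$.

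The choice $c=2.45$ gives their Theorem 5.2 with the same tuning parameter. Since $2.45^2>6$, the probability is at least $1-d^{-1}$, in place of their $1-d^{-1}-d^{-2}$. The error bound is $2^{2-q}M_d^{2-2q}s\lambda_0^{1-q}$, which is half of the bound derived in their Appendix A.12.

In both cases $\gamma=4M_d\lambda=4M_d^2\lambda_0$ is their threshold, and the required signal strength drops from $2\gamma$ to $3\gamma/2$.

### 4.2 Relationship with the Printed Statements

Apart from the evident misprint of $\widehat G\ne G$ for $\widehat G=G$, the wording of LHZ differs from ours in two respects. In each, the literal wording is false.

First, LHZ state the spectral bounds for $\widehat\Theta$ and do not mention symmetrization. The theorem of Cai et al. (2011) on which they rely concerns $\widetilde\Theta$. Theorem 4.3 shows that (4.1) and graph recovery hold without symmetrization. The spectral bound does not, whatever the constants.

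**Proposition 4.4.** *Fix any $C_0>0$, and let $\lambda=C_0M_d\epsilon$ and $\lambda_0=2.45\pi\epsilon$. There is a sequence of Gaussian models with $d\to\infty$, $\Theta\in\mathcal S_d(0,s,M_d)$ and $M_d^2s\epsilon\to0$ such that, with probability tending to one, every $\widehat\Theta$ given by (3.1) or (3.2) satisfies $\|\widehat\Theta-\Theta\|_2\ge d^{1/3}$.*

Second, Appendix A.12 of LHZ derives the bound $2^{3-q}M_d^{2-2q}s\lambda_0^{1-q}$, but their Theorem 5.2 displays it with $\epsilon$ in place of $\lambda_0$. This drops a factor $(2.45\pi)^{1-q}$. Since $2.45\pi<8$, our bound implies even the displayed constant when $q\ge2/3$. At $q=0$ the displayed constant fails, also after symmetrization.

**Proposition 4.5.** *There are a dimension $d$ and a Gaussian model with $\Theta\in\mathcal S_d(0,s,M_d)$ such that, for all large $n$, the scaled CLIME with $\lambda_0=2.45\pi\epsilon$ satisfies*
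$$\mathbb P\big(\|\widetilde\Theta-\Theta\|_2>8M_d^2s\epsilon\big)>d^{-1}+d^{-2}.$$

## 5 Discussion

We keep the plan of Cai et al. (2011): bound $\widehat S-\Sigma$ entrywise, then bound $\widehat\Theta-\Theta$ entrywise, then sum over a column. The middle step is essentially theirs, with the constant of LHZ. The simplifications lie in the other steps.

(i) *No distribution theory.* Lemma 4.1 uses only that a difference of independent rotation invariant vectors is rotation invariant. It does not identify the law of any marginal or difference, and it never passes through the Gaussian case. The angle computation is classical (Sheppard, 1899; Goemans and Williamson, 1995), and a uniform angle also underlies the elliptical identity of Lindskog et al. (2003). Hansen (2026) notes the link between Kendall's tau and hyperplane rounding for Gaussian copulas. Bounded differences were applied to Spearman's rho by Xue and Zou (2012).

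(ii) *No splitting of coordinates.* The earlier proofs known to us select an index set of large coordinates, compare the errors on the set and its complement, and bound the two parts separately. The shortest we know is Appendix A.12 of LHZ, which also introduces and tunes an auxiliary threshold. Lemma 4.2 removes all of these steps and has the sharp constant. Capped sums such as $\sum_i\min\{|a_i|,r\}$ already occur in LHZ. Inequalities like (1.1) are familiar from the $L^1$ case of the lemma of Brezis and Lieb (1983), but we have not seen them used for the CLIME.

(iii) *One argument for all the estimators.* The two programs enter only through (3.3). Symmetrization preserves both hypotheses of Lemma 4.2, so it needs no separate analysis.

## A Proof of the Main Result

We quote one standard fact, the bounded differences inequality (McDiarmid, 1989). Let $Y$ be a measurable function of $n$ independent random vectors, and suppose that changing any one of them changes $Y$ by at most $h$. Then, for $t>0$,
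$$\mathbb P(|Y-\mathbb EY|>t)\le2\exp\{-2t^2/(nh^2)\}. \tag{A.1}$$

### A.1 Proof of Lemma 4.1

*Proof.* Fix $j\ne k$. The rows $A_j$ and $A_k$ of $A$ are unit vectors at an angle $\alpha\in(0,\pi)$, with $\cos\alpha=\Sigma_{jk}$. Let $D=\xi U-\xi'U'$, where $(\xi',U')$ is an independent copy of $(\xi,U)$. By strict monotonicity, the sign vector of $x_1-x_2$ has the same law as that of $AD$.

Since $\xi>0$ and $A_jU$ has no atoms, conditioning on $(\xi,\xi',U')$ shows that $A_jD\neq0$ almost surely. The same holds for $A_kD$, so there are no ties. The law of $D$ is rotation invariant, so its projection onto the plane of $A_j$ and $A_k$ has a uniform direction. The signs of $A_jD$ and $A_kD$ differ on two arcs of directions, each of length $\alpha$. They therefore differ with probability $\alpha/\pi$.

Let $Y$ be the fraction of pairs $i<i'$ with $(x_{ij}-x_{i'j})(x_{ik}-x_{i'k})<0$. Then $\mathbb EY=\alpha/\pi$ and, almost surely, $\widehat\tau_{jk}=1-2Y$. Hence
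$$|\widehat S_{jk}-\Sigma_{jk}|=|\cos(\pi Y)-\cos(\pi\mathbb EY)|\le\pi|Y-\mathbb EY|.$$
Each observation belongs to a fraction $2/n$ of the pairs. By (A.1) with $h=2/n$, we get $\mathbb P(|Y-\mathbb EY|>c\epsilon)\le2d^{-c^2/2}$. A union bound over the $\binom d2$ pairs $\{j,k\}$ finishes the proof. □

### A.2 Proof of Lemma 4.2

*Proof.* For scalars, $|b-a|-|b|\le|a|$ and $|a|-|b|\le|b-a|$, which give (1.1). For the vectors of the lemma, $\|a\|_1-\|b\|_1\ge0$, so
$$\|b-a\|_1\le\sum_i\big(|b_i-a_i|+|a_i|-|b_i|\big)\le2\sum_i\min\{|a_i|,r\}\le2r^{1-q}\sum_i|a_i|^q.\qquad\square$$

### A.3 Proof of Theorem 4.3

*Proof.* We work on the event $\|\widehat S-\Sigma\|_{\max}\le\lambda_0$ of Lemma 4.1. Let $\theta=\Theta e_j$. Then
$$\|\widehat S\theta-e_j\|_\infty=\|(\widehat S-\Sigma)\theta\|_\infty\le\lambda_0\|\theta\|_1\le\lambda.$$
By (3.3), the $j$th column $b$ of either estimator exists and satisfies $\|b\|_1\le\|\theta\|_1\le M_d$ and $\|\widehat Sb-e_j\|_\infty\le\lambda$. Therefore, by (2.1),
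$$\|b-\theta\|_\infty=\|\Theta(\Sigma b-e_j)\|_\infty\le M_d\big(\|\widehat Sb-e_j\|_\infty+\lambda_0\|b\|_1\big)\le2M_d\lambda=r.$$
Symmetrization preserves this bound because $\Theta$ is symmetric. It preserves $\|b\|_1\le\|\theta\|_1$ because no entry grows in absolute value. Lemma 4.2 now gives (4.1) for both $\widehat\Theta$ and $\widetilde\Theta$, and (2.1) gives the spectral bound.

Finally, the estimate of a zero entry has absolute value at most $r<\gamma$. The estimate of an entry of absolute value at least $3\gamma/2=3r$ has absolute value at least $2r=\gamma$. Thus $\widehat G=G$. □

## B Proofs of the Results in Section 4.2

Put $\Delta:=\widehat S-\Sigma$ and $\delta:=2.4\pi\epsilon$. By Lemma 4.1, the event $\mathcal E:=\{\|\Delta\|_{\max}\le\delta\}$ has probability at least $1-d^{-0.88}$.

### B.1 Proof of Proposition 4.4

*Proof.* We construct a model in which many columns lower their $\ell_1$ norm by putting weight on the same coordinate.

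*The model.* Take a complete binary tree of depth $L\to\infty$, with root $o$ and parent map $p$. Let $\rho=1-L^{-2}$ and $n=L^{10}$. Let $F_o$ and $g_v,h_v,h'_v$ for $v\ne o$ be independent standard normals, and set $F_v=\rho F_{p(v)}+\sqrt{1-\rho^2}\,g_v$. Then
$$\operatorname{Cov}(F_v,F_w)=\rho^{\operatorname{dist}(v,w)}\in[1-2/L,\,1]. \tag{B.1}$$
The coordinates of $X$ are $X_0=F_o$ and, for each $v\ne o$, a triple
$$(X_k,X_l,X_j)=(F_v+h_v,\ F_v-h_v,\ F_v+h'_v)/\sqrt2. \tag{B.2}$$
All coordinates have variance one, and $d\asymp2^L$.

Solving for the $d$ independent normals expresses them as $BX$. The matrix $B$ has a bounded number of nonzero entries in each row and column, and $\|B\|_{\max}\asymp L$. Hence $\Theta=B^TB$ lies in $\mathcal S_d(0,s,M_d)$ with $s=O(1)$ and $M_d:=\|\Theta\|_1\asymp L^2$. Since $\epsilon\asymp L^{-9/2}$, we have $M_d^2s\epsilon\to0$.

*A competitor.* Let $\mu=\lambda$ for (3.1) and $\mu=\lambda_0$ for (3.2), and put $t=\mu\sqrt L\to0$. We work on $\mathcal E$ with $L$ large, so that $\mu\ge\epsilon$. Fix a triple (B.2). All estimates below are uniform over triples. Set
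$$\theta=2e_j-e_k-e_l,\qquad u=e_k+e_l-\sqrt2e_0,\qquad a=\theta+tu.$$
Since $\theta^TX=\sqrt2h'_v$, we have $\Sigma\theta=e_j$, and in particular $\Theta_{0j}=0$. Since $u^TX=\sqrt2(F_v-F_o)$, (B.1) gives $\|\Sigma u\|_\infty=O(1/L)$. Thus
$$\|a\|_1=4-(2-\sqrt2)t,\qquad\|\widehat Sa-e_j\|_\infty\le\delta\|a\|_1+o(\mu)\le\ell(a).$$
The last step uses $\delta=o(\lambda)$ for (3.1) and $\delta=(2.4/2.45)\lambda_0$ for (3.2). By (3.3), the column $b=\widehat\Theta e_j$ satisfies
$$\|b\|_1\le4-(2-\sqrt2)t,\qquad\|\Sigma b-e_j\|_\infty=O(\mu). \tag{B.3}$$

*The weight on the root.* From (B.3), $b_j=\theta^T\Sigma b=2+O(\mu)$. Likewise $z^Tb=O(\mu)$, where $z:=\Sigma(e_k+e_l)=\operatorname{Cov}(X,\sqrt2F_v)$. Now $z_j=1$, $|z_0|\le\sqrt2$, and $|z_i|\le1$ for all other $i$. Hence
$$b_j=z^Tb-\sum_{i\ne j}z_ib_i\le O(\mu)+(\sqrt2-1)|b_0|+\|b\|_1-|b_j|.$$
With (B.3), this yields $|b_0|\ge\sqrt2\,t-O(\mu)\ge\epsilon$. Row $0$ of $\widehat\Theta-\Theta$ therefore has at least $(d-1)/3$ entries of absolute value at least $\epsilon$. So $\|\widehat\Theta-\Theta\|_2\ge\epsilon\sqrt{(d-1)/3}\ge d^{1/3}$ for large $L$. □

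### B.2 Proof of Proposition 4.5

*Proof.* Let $\Phi$ be the standard normal distribution function. Since $1-\Phi(\sqrt{\log d})=d^{-1/2+o(1)}$, we can fix $d$ with
$$1-\Phi(\sqrt{\log d})>d^{-0.88}+d^{-1}+d^{-2}.$$
Let $\rho=10^{-3}$, and let $\Sigma$ be the identity except for $\Sigma_{12}=\Sigma_{21}=-\rho$. Then $\theta:=\Theta e_1=(e_1+\rho e_2)/(1-\rho^2)$, and we may take $s=2$ and $M_d=1/(1-\rho)$.

For a bivariate normal with correlation $-\rho$, the variable $\sqrt n(\widehat\tau_{12}-\mathbb E\widehat\tau_{12})$ converges in law to a centered normal with variance $4/9-(16/\pi^2)\arcsin^2(\rho/2)$ (Esscher, 1924; Hoeffding, 1948; the variance formula is reproduced in Xu et al., 2010, Lemma 2). By the delta method, $\sqrt n\,\Delta_{12}$ has a centered normal limit with variance
$$(1-\rho^2)\big(\pi^2/9-4\arcsin^2(\rho/2)\big)>1.$$
So for large $n$, the event $\mathcal E\cap\{\Delta_{12}\ge\epsilon\}$ has probability greater than $d^{-1}+d^{-2}$. We work on this event and take $n$ so large that $3\delta\le\rho$.

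The vector $a=\theta-\delta e_1-(\delta+\Delta_{12})e_2$ is nonnegative, and $\|a\|_1=M_d-2\delta-\Delta_{12}\ge1$. We have
$$\widehat Sa-e_1=(\Delta e_1+a-\theta)+\Delta(\theta-e_1)+(\widehat S-I)(a-\theta).$$
The three terms have $\ell_\infty$ norms at most $\delta$, $2\rho\delta$ and $6\rho\delta$. These add up to $1.008\,\delta\le\lambda_0\|a\|_1$, so (3.3) gives $\|\widetilde\Theta e_1\|_1\le\|\widehat\Theta e_1\|_1\le M_d-2\delta-\epsilon$. The same holds for the second column.

With $w=(e_1+e_2)/\sqrt2$, we have $w^T\Theta w=M_d$. Hence
$$\|\widetilde\Theta-\Theta\|_2\ge w^T(\Theta-\widetilde\Theta)w\ge2\delta+\epsilon>16.07\,\epsilon,$$
whereas $8M_d^2s\epsilon<16.04\,\epsilon$. □
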